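\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bN}{\mathbf N}
\newcommand{\lat}{\mathrm{lat}}
\newcommand{\Min}{\operatorname{Min}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Infinite Constellations That Outperform Every Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a channel without a power constraint, a codebook is an infinite constellation (IC), judged by its density and its error probability. In Gaussian noise, lattices attain both the capacity and the dispersion of this setting. We show that lattices are nevertheless not always optimal. For white Gaussian noise in dimensions 7 and 9, and for every sufficiently high volume-to-noise ratio (VNR), an explicit IC has a smaller maximal error probability than every lattice of the same density. The asymptotic ratio of the error probabilities is at most $0.979$ and $0.553$, respectively. The result in dimension 9 relies on the recent computer-assisted determination of the densest lattice there. The converse part is an exact high-VNR formula for the best lattice, valid in every dimension. We then turn to two non-Gaussian models. If the noise variance takes a large value with a suitably chosen small probability, lattices fail to minimize the average error probability already in dimension 3. For memoryless noise the loss can be exponential in the dimension. For every $a>1$ we construct a noise, Gaussian plus finite-alphabet interference, for which IC's within $1/a$ nats of capacity have an error exponent at least $a$ times that of any lattices within $a$ nats of capacity.
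\end{abstract}

\section{Introduction}

Many coded modulation schemes are cut out of an infinite point set in $\R^n$, called an infinite constellation (IC). Poltyrev \cite{Poltyrev} separated the choice of this set from the shaping problem by dropping the power constraint. The number of codewords is then replaced by the density $\gamma$ of the IC, and the rate by the normalized log density (NLD) $\delta=\frac1n\log\gamma$. In white Gaussian noise of variance $\sigma^2$ the capacity is $\delta^*=-\frac12\log(2\pi e\sigma^2)$.

Ingber, Zamir and Feder \cite{IZF} studied the optimal error probability $P_e(n,\delta)$ at finite $n$. Their achievability bounds are proved with lattices, their converse holds for arbitrary IC's, and the two nearly meet. At a fixed error probability they determine the optimal NLD up to $O(1/n)$. Between the critical NLD and capacity they determine $P_e(n,\delta)$ up to a constant factor. In these regimes, then, little can be lost by insisting on a lattice, in line with the many other asymptotic virtues of lattices \cite{ELZ,Ordentlich}.

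This leaves the question of whether anything is lost at all. For $n\le2$ nothing is lost. To our knowledge, no dimension was known in which some IC provably has a smaller Gaussian error probability than all lattices of its density. Such a result needs a converse that holds for every lattice but fails for general IC's. The sphere bound cannot serve, since it holds for all IC's \cite{IZF}.

In this paper we prove converses of this kind in three settings. We write $P_e^{\lat}(n,\delta)$ for the optimal error probability among lattices, and $P_e^{\max}(n,\delta)$ for the optimal maximal error probability among all IC's.

\subsection{Gaussian Noise: Dimensions 7 and 9}

Let $\mu=e^{2(\delta^*-\delta)}$ be the volume-to-noise ratio (VNR), and let $H_n$ be Hermite's constant. We first show that for every fixed $n\ge2$,
\begin{equation}\label{eqn:introLattice}
P_e^{\lat}(n,\delta)=(K_n+o(1))\,Q\Big(\sqrt{\tfrac{\pi e}{2}H_n\mu}\Big),\qquad \mu\to\infty .
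\end{equation}
The coefficient $K_n$ solves a convex program attached to the densest lattices. It can be smaller than their kissing number, because the best lattice may vary with the noise level. We then exhibit IC's with a smaller coefficient and obtain
\begin{equation}\label{eqn:introMain}
\limsup_{\mu\to\infty}\frac{P_e^{\max}(n,\delta)}{P_e^{\lat}(n,\delta)}\le
\theta_n\triangleq
\begin{cases}
\frac89\left(\frac54\right)^{3/7}<0.979, & n=7,\\[2pt]
\left(\frac7{15}\right)^{7/9}<0.553, & n=9.
\end{cases}
\end{equation}
The case $n=9$ uses the computer-assisted result of \cite{DSvW}. The case $n=7$ uses only classical facts. We also show that the lattice $E_7$ is outperformed by one fixed IC at \emph{every} noise level.

\subsection{Impulsive Noise: Dimension 3}

Suppose that the noise vector is white Gaussian with variance $\sigma^2$, except that with a small probability $p$ its variance is $\tau^2$. We show that for all small $\sigma$ there are $\tau$ and $p$, with $p\to0$ as $\sigma\to0$, such that
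\[
P_e(3,\delta)<P_e^{\lat}(3,\delta).
\]
The better IC uses two lattices of different densities in two halves of space. This result concerns the average error probability.

\subsection{Memoryless Noise: An Exponential Loss}

The extension to general noise is suggested at the end of \cite{IZF}. For memoryless noise with differential entropy $h$, lattices still achieve the capacity $\delta^*=-h$ \cite{Loeliger,AB}. We show that they can be arbitrarily far from the optimal error exponent. For every $a>1$ there is a noise, the sum of a Gaussian and an independent finite-alphabet interference, and a number $E_0>0$, such that for all $n$
\begin{equation}\label{eqn:introExp}
P_e^{\lat}(n,\delta^*-a)\ge e^{-nE_0},\qquad
P_e^{\max}\big(n,\delta^*-\tfrac1a\big)\le e^{-anE_0}.
\end{equation}
The interference alphabet is designed for this purpose.

\bigskip

Section~\ref{sec:defs} fixes the notation, and Section~\ref{sec:prev} collects earlier work and the known facts that we use. Section~\ref{sec:lattice} proves \eqref{eqn:introLattice}, and Section~\ref{sec:Gaussian} proves \eqref{eqn:introMain}. Impulsive noise is treated in Section~\ref{sec:three} and memoryless noise in Section~\ref{sec:exp}. Section~\ref{sec:summary} lists what remains open.

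\section{Definitions}\label{sec:defs}

\subsection{Constellations and Error Probabilities}

We follow \cite{Poltyrev,IZF}. An IC is a locally finite set $\cS\subset\R^n$. Its density is
\[
\gamma(\cS)=\limsup_{r\to\infty}r^{-n}|\cS\cap\mathrm{Cb}(r)|,
\]
where $\mathrm{Cb}(r)$ is the cube of side $r$ centered at the origin. When $s\in\cS$ is sent, the receiver sees $s+\bZ$ and errs with probability $P_e(s)$. The maximal error probability is $\sup_sP_e(s)$. The average error probability $P_e(\cS)$ is the upper limit of the mean of $P_e(s)$ over $\cS\cap\mathrm{Cb}(r)$.

In Sections~\ref{sec:lattice}--\ref{sec:three} the noise density is a decreasing function of $\|z\|$. We use the maximum likelihood decoder, whose decision regions are the Voronoi cells. In Section~\ref{sec:exp} any decoder is allowed.

\begin{defn}
$P_e(n,\delta)$ and $P_e^{\max}(n,\delta)$ are the infima of the average and the maximal error probability over all $n$-dimensional IC's with NLD at least $\delta$. $P_e^{\lat}(n,\delta)$ is the infimum of the average error probability over all lattices with NLD at least $\delta$.
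\end{defn}

Dilating a lattice enlarges its Voronoi cell. With Voronoi decoding it therefore suffices to consider lattices with NLD exactly $\delta$. An IC is \emph{periodic} if it is a finite union of cosets of a lattice.

\subsection{Notation for High VNR}

In Gaussian noise only the ratio $e^{-\delta}/\sigma$ matters. We therefore fix the density and let $\sigma\to0$. Put
\[
\beta\triangleq\frac1{8\sigma^2},\qquad q(x)\triangleq Q\Big(\frac{\sqrt x}{2\sigma}\Big),
\]
so that $q(x)$ is the pairwise error probability at squared distance $x$. The function $e^{z^2/2}Q(z)$ is decreasing, and is asymptotic to $1/(z\sqrt{2\pi})$. Hence, for fixed $m>0$,
\begin{align}
q(m-x)&\ge e^{\beta x}q(m), && 0\le x\le m,\label{eqn:qLower}\\
q(m+x)&=e^{-\beta x}q(m)(1+o(1)), && \sigma\to0,\ x\to0.\label{eqn:qAsym}
\end{align}

Let $\cT$ be the space of real symmetric $n\times n$ matrices of trace zero, with the Frobenius norm. We write $T[v]=v^{\mathsf T}Tv$ and
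\[
\cS[T]\triangleq e^{T/2}\cS,\qquad T\in\cT .
\]
This deformation preserves the density of a periodic IC. For a lattice $L$, $\min L$ is the smallest squared length of a nonzero vector, and $\Min L$ is the set of vectors attaining it.

\section{Previous Results}\label{sec:prev}

\subsection{Densest Lattices}

Among lattices with NLD $\delta$, the largest value of $\min L$ is $H_ne^{-2\delta}$. We call the lattices that attain it \emph{densest}.

\begin{theorem}[Voronoi, see \cite{Martinet}]\label{thm:Voronoi}
Each dimension has finitely many densest lattices up to similarity. If $\Lambda$ is one of them, the matrices $vv^{\mathsf T}$, $v\in\Min\Lambda$, span the symmetric matrices. Moreover, the identity is a combination of them in which all coefficients are positive.
\end{theorem}

\begin{theorem}[Densest lattices for $n=3,7,9$]\label{thm:densest}
Up to similarity, the densest lattice is
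\begin{itemize}
\item for $n=3$, the face-centered cubic (FCC) lattice (Gauss);
\item for $n=7$, the lattice $E_7$ (Blichfeldt, with uniqueness due to Vet\v cinkin);
\item for $n=9$, the lattice $\Lambda_9=(E_8\times\{0\})+\Z(e_1+e_9)$ (Dutour Sikiri\'c and van Woerden).
\end{itemize}
\end{theorem}

For the first two items see \cite[Ch.~1]{SPLAG}. The third is \cite[Thm.~1]{DSvW}, obtained by a computer enumeration of all perfect lattices in dimension 9. We also use Mahler's compactness theorem and Minkowski's convex body theorem \cite{GL}.

\subsection{Non-Lattice Constellations}

In the plane, Fejes T\'oth's theorem on sums of moments \cite{FejesToth} implies that the hexagonal lattice is optimal for every radially decreasing noise density.

In several higher dimensions there are non-lattice packings that are denser than all \emph{known} lattices \cite{SPLAG}. Similarly, Agrell and Eriksson \cite{AE} found numerically that $D_7^+$ and $D_9^+$ quantize better than all known lattices. Such comparisons do not exclude a better, undiscovered lattice.

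The point sets that we use in Section~\ref{sec:Gaussian} are not new. They are among the packings listed by Conway and Sloane \cite{CS95} as tying with the best lattices, and they belong to a family studied by Cohn, Kumar and Sch\"urmann \cite{CKS}. The work closest to ours is that of Cohn and Kumar \cite{CK}. They used such ties to show that in dimensions 5 and 7, lattices do not minimize the Gaussian \emph{pair energy} at low density. Our result for $n=7$ carries their idea over to the error probability.

It is standard that at high VNR the kissing number decides between two fixed, equally dense packings \cite[Ch.~3]{SPLAG}. For finite spherical codes, Zlatanov \cite{Zlatanov} observed that a code which varies with the noise level can have a smaller leading coefficient. A converse for lattices has to account for the same effect.

The construction in Section~\ref{sec:three} is the phase coexistence argument of statistical mechanics, which is used for pair energies in \cite{CKS}. What has to be proved in our case is that the globally optimal lattice jumps.

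\subsection{Linear and Nonlinear Codes}

Over a fixed finite field, linear codes can be much smaller than nonlinear codes in zero-error problems \cite{CFGLS,GR}. These results do not apply to lattices, which are tied neither to a field nor to a grid. The converse in Section~\ref{sec:exp} holds for arbitrary real lattices and a smooth, everywhere positive noise density.

\section{The Best Lattice at High VNR}\label{sec:lattice}

In this section the noise is white Gaussian and $n\ge2$ is fixed. For a finite set $V\subset\R^n$ define the convex function
\[
\Phi_V(A)\triangleq\sum_{v\in V}e^{-A[v]},\qquad A\in\cT .
\]

\begin{theorem}\label{thm:lattice}
Let
\begin{equation}\label{eqn:Kn}
K_n\triangleq\min_{\Lambda}\ \min_{A\in\cT}\Phi_{\Min\Lambda}(A),
\end{equation}
where $\Lambda$ ranges over the densest lattices in dimension $n$. Then \eqref{eqn:introLattice} holds.
\end{theorem}

Notes:
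\begin{itemize}
\item By convexity, $A$ minimizes $\Phi_V$ exactly when
\begin{equation}\label{eqn:critical}
\sum_{v\in V}e^{-A[v]}vv^{\mathsf T}\ \text{ is a multiple of the identity.}
\end{equation}
In particular, the inner minimum in \eqref{eqn:Kn} equals the kissing number if and only if $\sum_v vv^{\mathsf T}$ is such a multiple.
\item The inner minimum does not depend on the scaling of $\Lambda$.
\end{itemize}

The proof uses two lemmas, both of which are needed again later. The first evaluates the error probability after a deformation of order $\sigma^2$.

\begin{lem}\label{lem:coefficient}
Let $\cS\ni0$ be a periodic IC with minimal squared distance $m$, and let $V=\{v\in\cS:\|v\|^2=m\}$. Let $W$ be the Voronoi cell of the origin in $\cS[A/\beta]$. As $\sigma\to0$, uniformly for $A$ in a bounded subset of $\cT$,
\begin{align}
\Pr\{\bZ\notin W\}&=q(m)\big(\Phi_V(A)+o(1)\big),\label{eqn:coefficient}\\
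\EE\big[\|\bZ\|^21_{\{\bZ\notin W\}}\big]&=q(m)\big(\tfrac m4\Phi_V(A)+o(1)\big).\label{eqn:moment}
\end{align}
\end{lem}

\begin{proof}
Let $m'>m$ be the second smallest squared distance in $\cS$, and fix $r$ with
\[
m/4<r^2<\min\{m/3,\ m'/4\}.
\]
Both $\Pr\{\|\bZ\|>r\}$ and $\EE[\|\bZ\|^21_{\{\|\bZ\|>r\}}]$ are at most $e^{-4\beta r^2}$ times a power of $\beta$. They are therefore $o(q(m))$.

The deformation multiplies all distances by $1+o(1)$. For small $\sigma$, a point $z$ with $\|z\|\le r$ can thus be as close to another codeword as to the origin only if that codeword is the image of some $v\in V$.

This cannot happen for two such codewords at once. Otherwise three codewords $s_1,s_2,s_3$ lie within distance $r$ of $z$, and
\[
3m-o(1)\le\sum_{i<j}\|s_i-s_j\|^2\le3\sum_i\|s_i-z\|^2\le9r^2,
\]
contrary to the choice of $r$. The union bound over $V$ is therefore exact inside the ball, and
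\[
\Pr\{\bZ\notin W\}=\sum_{v\in V}q\big(e^{A/\beta}[v]\big)+o(q(m)).
\]
Since $e^{A/\beta}[v]=m+A[v]/\beta+O(\beta^{-2})$, Eq.~\eqref{eqn:qAsym} gives \eqref{eqn:coefficient}.

On the error event we have $\|\bZ\|^2\ge m/4-o(1)$. The contribution of $\|\bZ\|>r$ is negligible, and $r^2$ may be taken arbitrarily close to $m/4$. This gives \eqref{eqn:moment}.
\end{proof}

The second lemma shows that a competitive lattice must be such a deformation of a densest lattice. This is the step that has no counterpart for general IC's.

\begin{lem}\label{lem:local}
Fix $\delta$ and let $m=H_ne^{-2\delta}$. There are $c,\eta>0$, independent of $\sigma$, with the following property. If a lattice $L$ has NLD $\delta$ and $P_e(L)\le e^{\beta\eta}q(m)$, then $L$ is congruent to $\Lambda[A/\beta]$ for a densest lattice $\Lambda$ and some $A\in\cT$ with
\begin{equation}\label{eqn:local}
e^{c\|A\|}\le P_e(L)/q(m).
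\end{equation}
\end{lem}

\begin{proof}
Let $\Lambda$ be densest and let $T\in\cT$ be nonzero. By Theorem~\ref{thm:Voronoi}, the numbers $T[v]$, $v\in\Min\Lambda$, are not all zero, and a positive combination of them equals $\operatorname{tr}T=0$. One of them is therefore negative. By homogeneity and compactness there is $c>0$ such that
\begin{equation}\label{eqn:coercive}
\min_{v\in\Min\Lambda}T[v]\le-2c\|T\|,\qquad T\in\cT .
\end{equation}
Hence there is $r_0>0$ such that $\min\Lambda[T]\le m-c\|T\|$ whenever $\|T\|<r_0$. The constants can be shared by the finitely many densest lattices.

By the polar decomposition, the lattices congruent to some $\Lambda[T]$ with $\|T\|<r_0$ form an open neighborhood of the set of densest lattices. By Mahler's theorem, this neighborhood contains every $L$ with NLD $\delta$ and $\min L\ge m-\eta$, for some $\eta\in(0,m)$.

Now $P_e(L)\ge q(\min L)\ge e^{\beta(m-\min L)}q(m)$ by \eqref{eqn:qLower}. The hypothesis thus forces $\min L\ge m-\eta$. So $L$ is congruent to some $\Lambda[T]$ with $m-\min L\ge c\|T\|$, and \eqref{eqn:local} holds for $A=\beta T$.
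\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
With $m=H_ne^{-2\delta}$, the $Q$-factor in \eqref{eqn:introLattice} is $q(m)$. By \eqref{eqn:coercive}, the minimum in \eqref{eqn:Kn} is attained at some pair $\Lambda,A$. Lemma~\ref{lem:coefficient} applied to $\Lambda[A/\beta]$ gives the upper bound.

For the lower bound we need only consider lattices with $P_e(L)\le(K_n+1)q(m)$. For small $\sigma$, Lemma~\ref{lem:local} shows that each of them is congruent to some $\Lambda[A/\beta]$ with $e^{c\|A\|}\le K_n+1$. Lemma~\ref{lem:coefficient} then gives $P_e(L)\ge(K_n-o(1))q(m)$, uniformly in $L$.
\end{proof}

\section{Gaussian Noise in Dimensions 7 and 9}\label{sec:Gaussian}

\subsection{The Constellations}

Let $D_n$ be the lattice of integer vectors with an even coordinate sum, and let $g_n=(\frac12,\dots,\frac12)\in\R^n$. The set $D_n^+=D_n\cup(D_n+g_n)$ has density 1, and for odd $n$ it is not a lattice. For odd $n\ge3$ and $h>0$ define
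\begin{align*}
\cS_n(h)&\triangleq\diag(1,\dots,1,2h)\,D_n^+,\\
L_n(h)&\triangleq\bigcup_{j\in\Z}(D_{n-1}+jg_{n-1})\times\{jh\}.
\end{align*}
Both sets consist of cosets of $D_{n-1}$ stacked at spacing $h$, so both have density $1/(2h)$. The second is a lattice, and $L_7(1/\sqrt2)=E_7$.

The map $x\mapsto g_n-x$ exchanges the two cosets of $D_n^+$. Translations and point reflections therefore act transitively on every invertible linear image of $D_n^+$. Consequently all points of such an image have the same error probability.

\subsection{Comparison with All Lattices}

\begin{theorem}\label{thm:main}
For white Gaussian noise and $n\in\{7,9\}$, inequality \eqref{eqn:introMain} holds. In particular, there is $\mu_0$ such that for every VNR $\mu>\mu_0$,
\[
P_e(n,\delta)\le P_e^{\max}(n,\delta)<P_e^{\lat}(n,\delta).
\]
\end{theorem}

Notes:
\begin{itemize}
\item The coefficients that are compared are listed in Table~\ref{tab:coefficients}.
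\item The comparison is with all lattices, including those tuned to the noise level. For $n=9$ such tuning does help, but not enough.
\item The proof gives no numerical value for $\mu_0$, because Lemma~\ref{lem:local} relies on compactness.
\end{itemize}

\begin{table}[h]
\centering
\caption{High-VNR error coefficients at equal density}\label{tab:coefficients}
\begin{tabular}{c|c|c|c}
$n$ & densest lattice & best lattice ($K_n$) & non-lattice IC\\ \hline
7 & 126 & 126 & $112(5/4)^{3/7}\approx123.2$\\
9 & 272 & $144(15/7)^{7/9}\approx260.5$ & 144
\end{tabular}
\end{table}

\begin{proof}
We scale so that $m=2$. The density is then $1/\sqrt2$ for $n=7$ and 1 for $n=9$. Write
\[
A_x\triangleq\diag(x,\dots,x,-(n-1)x)\in\cT .
\]

\emph{Lattices, $n=7$.} The minimal vectors of $E_7=L_7(1/\sqrt2)$ are the 60 minimal vectors of $D_6$, 64 vectors of the form $(\pm\frac12,\dots,\pm\frac12,\pm\frac1{\sqrt2})$, and $\pm\sqrt2e_7$. They satisfy
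\[
\sum_v vv^{\mathsf T}=\diag(20I_6,0)+\diag(16I_6,32)+\diag(0,4)=36I_7 .
\]
By \eqref{eqn:critical} and Theorem~\ref{thm:densest}, $K_7=126$.

\emph{An IC, $n=7$.} Consider the squared lengths of the nonzero points of $\cS_7(1/\sqrt2)$.
\begin{itemize}
\item Images of points of $D_7$ with last coordinate zero have squared length at least 2, with equality for 60 of them.
\item Images of the other points of $D_7$ have squared length at least 3.
\item Images of points of $D_7+g_7$ have squared length at least $\frac64+\frac12=2$, with equality for 64 of them.
\end{itemize}
By transitivity, the minimal squared distance of this IC is 2. For its 124 shortest vectors,
\[
\Phi_V(A_x)=60e^{-2x}+64e^{3x/2}.
\]
At $e^{7x/2}=5/4$ this equals $112(5/4)^{3/7}=\theta_7K_7$.

\emph{Lattices, $n=9$.} The minimal vectors of $\Lambda_9$ are the 240 minimal vectors of $E_8$ and the 32 vectors $\pm e_i\pm e_9$, $i\le8$. Hence
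\[
\sum_v e^{-A_x[v]}vv^{\mathsf T}=e^{-2x}\diag(60I_8,0)+e^{7x}\diag(4I_8,32).
\]
At $e^{9x}=15/7$ this equals $32e^{7x}I_9$. By \eqref{eqn:critical} and Theorem~\ref{thm:densest},
\[
K_9=240e^{-2x}+32e^{7x}=144(15/7)^{7/9}.
\]

\emph{An IC, $n=9$.} The points of $D_9+g_9$ have squared length at least $9/4$. So $D_9^+$ has minimal squared distance 2, attained only by the 144 minimal vectors of $D_9$. Thus $\Phi_V(0)=144=\theta_9K_9$.

In both cases Lemma~\ref{lem:coefficient} gives an IC of the required density in which every point has error probability $(\theta_nK_n+o(1))q(2)$. Theorem~\ref{thm:lattice} completes the proof.
\end{proof}

The result can also be stated at a fixed error probability. As in \cite{IZF}, let $\delta_\varepsilon(n)$ be the supremum of the NLD's of IC's with error probability at most $\varepsilon$. Let $\delta^{\lat}_\varepsilon(n)$ be the same supremum over lattices.

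\begin{cor}
For white Gaussian noise and $n\in\{7,9\}$, as $\varepsilon\to0$,
\[
\delta_\varepsilon(n)-\delta_\varepsilon^{\lat}(n)\ge\frac{\log(1/\theta_n)+o(1)}{2\log(1/\varepsilon)}.
\]
\end{cor}

\begin{proof}
Parametrize the NLD by $z=\sqrt{H_n}e^{-\delta}/(2\sigma)$. By Theorem~\ref{thm:lattice}, the value $z_1$ at $\delta_\varepsilon^{\lat}(n)$ satisfies $K_nQ(z_1)=\varepsilon(1+o(1))$. The IC above reaches error probability $\varepsilon$ at a value $z_2$ with $\theta_nK_nQ(z_2)=\varepsilon(1+o(1))$. Therefore $z_i^2=(2+o(1))\log(1/\varepsilon)$ and $z_1^2-z_2^2\to2\log(1/\theta_n)$. The gain in NLD is $\log(z_1/z_2)$, which has the stated form.
\end{proof}

\subsection{Comparison with $E_7$ at Every Noise Level}

Against $E_7$ itself, the advantage is not confined to high VNR or to Gaussian noise.

\begin{theorem}\label{thm:restack}
Let $n\ge3$ be odd and $0<h<\frac12\sqrt{n-1}$. If the noise has a density $\phi(\|z\|)$ with $\phi$ strictly decreasing, then
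\[
P_e(\cS_n(h))<P_e(L_n(h)).
\]
In particular, $E_7$ is not an optimal IC for the Gaussian channel at any VNR.
\end{theorem}

\begin{proof}
For a periodic IC $\cS$ of density $\gamma$, summing over the Voronoi cells in a period shows that $\gamma(1-P_e(\cS))$ is the spatial mean of $\phi(\dist(y,\cS))$. We compare these means on each slab $jh\le y_n\le(j+1)h$.

Since $n-1$ is even, $2g_{n-1}\in D_{n-1}$. So in $L_n(h)$, layer $j+2$ lies directly above layer $j$. The distance from a point of a slab to $L_n(h)$ therefore \emph{equals} its distance to the two layers that bound the slab.

In $\cS_n(h)$, consecutive layers differ horizontally by a vector in $(\Z+\frac12)^{n-1}$. Modulo $D_{n-1}$, such a vector is either $g_{n-1}$ or $g_{n-1}$ with one sign changed. A sign change preserves $D_{n-1}$. Hence each slab of $\cS_n(h)$, together with its two bounding layers, is congruent to a slab of $L_n(h)$. The distance to $\cS_n(h)$ is \emph{at most} the distance to those two layers. This proves the inequality in its weak form.

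For strictness, take $y=(e_1,h)$. Its distances to layers 0 and 1 of $\cS_n(h)$ are $\sqrt{1+h^2}$ and $\frac12\sqrt{n-1}$. Its distance to the codeword $(e_1,2h)$ is $h$, which is smaller than both. By continuity, layer 2 is strictly closer than layers 0 and 1 on an open subset of the slab $0\le y_n\le h$. The mean of $\phi(\dist(y,\cdot))$ is thus strictly larger for $\cS_n(h)$.
\end{proof}

\section{Impulsive Noise in Dimension 3}\label{sec:three}

Here the noise vector has the law
\begin{equation}\label{eqn:mixture}
(1-p)\,N(0,\sigma^2I_3)+p\,N(0,\tau^2I_3).
\end{equation}

\begin{theorem}\label{thm:three}
Fix $\delta$. For every sufficiently small $\sigma$ there are $\tau>\sigma$ and $p\in(0,1)$, with $p\to0$ as $\sigma\to0$, such that under the noise \eqref{eqn:mixture}
\[
P_e(3,\delta)<P_e^{\lat}(3,\delta).
\]
\end{theorem}

Notes:
\begin{itemize}
\item The density of \eqref{eqn:mixture} is radially decreasing, so no such example exists for $n\le2$.
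\item Although $p$ is small, the impulses cause most of the errors. The theorem makes no claim about $p=0$.
\item In \cite{IZF}, convexity of the sphere bound in the cell volume is used to show that cells of unequal volumes cannot beat that bound. We show that the optimal \emph{lattice} error probability lacks this convexity.
\end{itemize}

By scaling we take $\delta=0$. Let $\Lambda$ be the FCC lattice of density 1, and let $m=\min\Lambda$. For a lattice $L$ of density 1 with Voronoi cell $W$, put $J(L)=\int_W\|z\|^2dz$. We need the fact that $J$ can be decreased near $\Lambda$, but only at third order.

\begin{lem}\label{lem:cubic}
There are $c_0,C_0>0$ and $T_0\in\cT$ such that, for all small $T\in\cT$ and all small $x>0$,
\[
J(\Lambda[T])\ge J(\Lambda)-C_0\|T\|^3,\qquad J(\Lambda[xT_0])\le J(\Lambda)-c_0x^3 .
\]
\end{lem}

\begin{proof}
Appendix~\ref{app:cubic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
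Let $\Phi=\Phi_{\Min\Lambda}$. The twelve minimal vectors satisfy \eqref{eqn:critical} at $A=0$, and the Hessian of $\Phi$ is positive definite by Theorem~\ref{thm:Voronoi}. Since $\Phi$ is convex, there is $c_1>0$ with
\begin{equation}\label{eqn:PhiLower}
\Phi(A)\ge12+c_1\min\{\|A\|^2,1\}.
\end{equation}
Fix $b_1$ so large that $\Phi(T_0)-c_0b_1<11$. Set $\tau=\beta^2$ and $\phi_0=(2\pi\tau^2)^{-3/2}$. For $b\in[0,b_1]$ define $p$ by
\begin{equation}\label{eqn:p}
\frac p{1-p}=\frac{2\tau^2}{\phi_0}\,b\beta^3q(m)=O(\beta^{13})\,q(m).
\end{equation}
Thus $p\to0$. All the estimates below are uniform in $b$.

Write $P_\sigma(L)$ and $P_\tau(L)$ for the error probabilities under the two Gaussian components. Minimizing the error probability over lattices is the same as minimizing
\[
F_b(L)\triangleq\frac1{q(m)}\Big[P_\sigma(L)+\frac p{1-p}\big(P_\tau(L)-P_\tau(\Lambda)\big)\Big].
\]
By Lemma~\ref{lem:coefficient}, $F_b(\Lambda)=12+o(1)$.

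\emph{Step 1: the optimal lattices are close to $\Lambda$.}
Suppose that $F_b(L)\le F_b(\Lambda)$. Then $P_\sigma(L)=O(\beta^{13})q(m)$ by \eqref{eqn:p}. By Lemma~\ref{lem:local} we may take $L=\Lambda[A/\beta]$ with $\|A\|=O(\log\beta)$. The Voronoi cell of $L$ is then uniformly bounded, and expanding the Gaussian density on it gives
\[
P_\tau(L)=1-\phi_0+\frac{\phi_0}{2\tau^2}\big(J(L)+O(\tau^{-2})\big).
\]
Since $\beta^3\tau^{-2}\to0$, we obtain
\begin{equation}\label{eqn:Fb}
F_b(L)=\frac{P_\sigma(L)}{q(m)}+b\beta^3\big(J(L)-J(\Lambda)\big)+o(1).
\end{equation}
By \eqref{eqn:local} and Lemma~\ref{lem:cubic}, the right side is at least $e^{c\|A\|}-C_0b_1\|A\|^3-o(1)$. Hence $\|A\|\le R$ for a constant $R$, which we take larger than 1 and $\|T_0\|$.

The minimum over all lattices is therefore attained on the compact set $\|A\|\le R$. On this set $F_b$ is jointly continuous in $(A,b)$, and \eqref{eqn:Fb} holds with first term $\Phi(A)+o(1)$.

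\emph{Step 2: two different lattices are optimal at once.}
Fix $r\in(0,1)$ with $C_0b_1r\le c_1/2$. By \eqref{eqn:PhiLower}, \eqref{eqn:Fb} and Lemma~\ref{lem:cubic},
\begin{equation}\label{eqn:inner}
F_b(\Lambda[A/\beta])\ge12+\tfrac{c_1}2\|A\|^2-o(1),\qquad\|A\|\le r .
\end{equation}
Let $\sigma$ be small. For $b=0$, every minimizer has $\|A\|<r$ by \eqref{eqn:PhiLower}. For $b=b_1$, the choice $A=T_0$ gives a value below 11, so every minimizer has $\|A\|>r$ by \eqref{eqn:inner}.

Consider the set of $b$ that admit a minimizer with $\|A\|\le r$, and the set of $b$ that admit one with $\|A\|\ge r$. Both are closed and nonempty, and together they cover $[0,b_1]$. They therefore share a point $b>0$, which we now fix.

Let $L_i=\Lambda[A_i/\beta]$, $i=1,2$, be minimizers with $\|A_1\|\le r\le\|A_2\|$. Since $F_b(L_1)\le12+o(1)$, Eq.~\eqref{eqn:inner} gives $A_1=o(1)$. Hence
\begin{equation}\label{eqn:jump}
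\Phi(A_2)-\Phi(A_1)\ge c_1r^2-o(1).
\end{equation}

\emph{Step 3: the two lattices respond differently to a change of density.}
Let $e_i(\gamma)$ be the error probability of $\gamma^{-1/3}L_i$ under \eqref{eqn:mixture}. Then $e_1(1)=e_2(1)=P_e^{\lat}(3,0)$. Let $W_i$ be the Voronoi cell of $L_i$. For a white Gaussian density $f$ of variance $u^2$, a change of variables shows that the derivative of the error probability at $\gamma=1$ is
\[
\int_{z\notin W_i}\Big(\frac{\|z\|^2}{3u^2}-1\Big)f(z)\,dz=\int_{W_i}\Big(1-\frac{\|z\|^2}{3u^2}\Big)f(z)\,dz .
\]
For $u=\sigma$, Lemma~\ref{lem:coefficient} evaluates the left side as $\beta q(m)\big(\frac{2m}3\Phi(A_i)+o(1)\big)$. For $u=\tau$, the right side is $\phi_0-\frac{\phi_0}{2\tau^2}\big(\frac53J(L_i)+O(\tau^{-2})\big)$. Therefore
\[
\frac{e_2'(1)-e_1'(1)}{(1-p)q(m)}
=\frac{2m}3\beta\big(\Phi(A_2)-\Phi(A_1)+o(1)\big)-\frac53b\beta^3\big(J(L_2)-J(L_1)\big).
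\]
The last term is $O(1)$, by \eqref{eqn:Fb} and $F_b(L_1)=F_b(L_2)$. In view of \eqref{eqn:jump}, $e_2'(1)>e_1'(1)$ for all small $\sigma$.

\emph{Step 4: the IC.}
For small $x>0$, let $\cS$ consist of the points of $(1+x)^{-1/3}L_1$ with a negative first coordinate and the points of $(1-x)^{-1/3}L_2$ with a nonnegative first coordinate. Its density is 1.

Outside a slab of bounded width around the interface, every point has the same Voronoi cell as in its own lattice. The slab contains a vanishing fraction of the points in a large cube. Hence
\[
P_e(\cS)=\tfrac12\big[(1+x)e_1(1+x)+(1-x)e_2(1-x)\big].
\]
At $x=0$ this equals $P_e^{\lat}(3,0)$, and its derivative there is $\frac12(e_1'(1)-e_2'(1))<0$. Any sufficiently small $x>0$ proves the theorem.
\end{proof}

\section{An Exponential Loss for Memoryless Noise}\label{sec:exp}

Let $\cI$ be a finite set of integers. In this section the noise coordinates are i.i.d. copies of
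\begin{equation}\label{eqn:interference}
Z=U+N,\qquad U\text{ uniform on }\cI,\quad N\sim N(0,\sigma^2),
\end{equation}
with $U$ and $N$ independent. We set $\delta^*=-h(Z)$, where $h$ is the differential entropy.

\begin{theorem}\label{thm:exp}
For every $a>1$ there are $\cI$, $\sigma$ and $E_0\in(0,\infty)$ such that \eqref{eqn:introExp} holds for the noise \eqref{eqn:interference} and every $n\ge1$.
\end{theorem}

The idea is to choose an interference that can imitate every difference between two input symbols in a long range, except for a few protected values. A general IC can use an alphabet all of whose short differences are protected. A lattice must contain $2x,3x,\dots$ along with $x$, and we arrange that at most one of the first several multiples of any real number is protected.

\subsection{The Noise}

Fix an integer $B$, and put
\[
t=B^3,\qquad\sigma=B,\qquad\alpha=B^{-1/2},\qquad\xi=\alpha\log(t/\alpha)+2\alpha .
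\]
We take $B$ so large that
\begin{equation}\label{eqn:B}
B\ge10e^a,\qquad \sqrt B\ge64a,\qquad \xi+2/B\le1/a .
\end{equation}
Choose integers $1=r_1<\dots<r_t$ with $r_j\equiv j\pmod t$ and $r_j>2B\sum_{i<j}r_i$.

The last parameter is an integer $w$. Asymptotic notation in this section refers to $w\to\infty$ with the quantities above held fixed. Put $\ell=2Bw$ and
\[
\cD\triangleq\{\ell(r_i-r_j):i\ne j\}.
\]
A real number $y$ is \emph{protected} if $\dist(y,\cD)<w$.

\begin{lem}\label{lem:multiples}
For every real $x$, at most one of $x,2x,\dots,Bx$ is protected.
\end{lem}

\begin{proof}
Suppose that $|kx-d|<w$ and $|k'x-d'|<w$, where $1\le k,k'\le B$, $d=\ell(r_i-r_j)$ and $d'=\ell(r_{i'}-r_{j'})$. Then $|k'd-kd'|<2Bw=\ell$. Since $k'd-kd'$ is a multiple of $\ell$, we get
\[
k'(r_i-r_j)-k(r_{i'}-r_{j'})=0 .
\]
This is an integer relation among $r_1,\dots,r_t$ with coefficients of absolute value at most $2B$. By the growth condition, all its coefficients vanish. Thus $k'(e_i-e_j)=k(e_{i'}-e_{j'})$ in $\Z^t$, and $k=k'$.
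\end{proof}

\begin{lem}\label{lem:alphabet}
For all large $w$ there are an integer $M$ of order $w^5$ and a finite set $\cI\subset\Z$ such that
\begin{enumerate}
\item no element of $\cI-\cI$ is protected;
\item every unprotected integer in $[-M,M]$ belongs to $\cI-\cI$;
\item $\diam\cI=M(1+o(1))$ and $|\cI|=\frac Mt\big(1-\frac1{2B}+o(1)\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
Appendix~\ref{app:alphabet}.
\end{proof}

We use this alphabet in \eqref{eqn:interference}, and set
\[
E_0\triangleq\frac{w^2}{B\sigma^2}.
\]
We need two bounds on the capacity. First, $h(Z)\le\log|\cI|+h(N)\le\log(5\sigma|\cI|)$. Second, the sum of a unimodal function over a translate of $\Z$ is at most its integral plus its maximum. The density of $Z$ is therefore at most $(1+1/\sigma)/|\cI|$. Together,
\begin{equation}\label{eqn:capacity}
-\log(5B|\cI|)\le\delta^*\le-\log|\cI|+1/B .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exp}}

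Each requirement below that $w$ be large is independent of $n$.

\begin{proof}[Converse part (lattices)]
For large $w$ we have $|\cI|\le2M/t$. By \eqref{eqn:capacity} and \eqref{eqn:B},
\[
\delta^*-a\ge\log\frac{B^2}{10M}-a\ge\log\frac BM .
\]
Let $L$ be a lattice with NLD at least $\delta^*-a$. By Minkowski's theorem it contains a nonzero vector $x$ with $\|x\|_\infty\le M/B$. By Lemma~\ref{lem:multiples}, the vectors $x,2x,\dots,Bx$ have at most $n$ protected coordinates in total. One of them, say $y$, thus has at most $n/B$ protected coordinates. Also $y\ne0$ and $\|y\|_\infty\le M$.

The unprotected reals in $[-M,M]$ form a union of closed intervals with integer endpoints. By Lemma~\ref{lem:alphabet}, each unprotected coordinate of $y$ is therefore within $\frac12$ of $\cI-\cI$.

A protected coordinate is within $w$ of $d+w$ or $d-w$ for some $d\in\cD$. These two integers are unprotected, because distinct elements of $\cD$ are at least $\ell\ge2w$ apart. They are $O(w)$, so they lie in $[-M,M]$ and hence in $\cI-\cI$. It follows that there are $u,u'\in\cI^n$ with
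\[
\|y+u'-u\|^2\le\frac n4+\frac{nw^2}B\le\frac{2nw^2}B .
\]

Fix any decoder and any $\lambda\in L$. Consider sending $\lambda$ with interference $u$, and sending $\lambda+y$ with interference $u'$. Each of these interference vectors has probability $|\cI|^{-n}$. The two conditional output laws are Gaussian, with means that differ by $y+u'-u$. Hence
\[
P_e(\lambda)+P_e(\lambda+y)\ge2|\cI|^{-n}Q\Big(\frac{\|y+u'-u\|}{2\sigma}\Big).
\]
Average this over the lattice points in a large cube, and use $Q(z)\ge\frac14e^{-z^2}$ for $z\ge0$. This gives
\[
P_e(L)\ge\tfrac14|\cI|^{-n}e^{-nE_0/2}.
\]
Since $\log(4|\cI|)=O(\log w)$ while $E_0$ is of order $w^2$, the right side is at least $e^{-nE_0}$ for large $w$.
\end{proof}

\begin{proof}[Direct part (general IC's)]
Let $\Pi=\diam\cI+\max\cD+w=M(1+o(1))$, and consider the input alphabet
\[
\cA\triangleq\{\ell r_j+\Pi k:1\le j\le t,\ k\in\Z\}.
\]
It has density $t/\Pi$. For letters $x=\ell r_j+\Pi k$ and $x'=\ell r_{j'}+\Pi k'$ define
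\[
\omega(x,x')\triangleq1_{\{j\ne j'\}}+|k-k'| .
\]
If $k=k'$ and $j\ne j'$, then $x-x'\in\cD$. Its distance from $\cI-\cI$ is at least $w$, by Lemma~\ref{lem:alphabet}. If $k\ne k'$, that distance is at least
\[
\Pi|k-k'|-\max\cD-\diam\cI\ge w|k-k'| .
\]
In all cases,
\begin{equation}\label{eqn:letter}
\dist(x-x',\cI-\cI)^2\ge\tfrac12w^2\,\omega(x,x').
\end{equation}

We now use Gilbert's greedy construction. Extend $\omega$ additively to $\cA^n$. Let $\cS$ be a maximal subset of $\cA^n$ in which distinct words satisfy $\omega\ge\alpha n$. With $z=\alpha/t$, the number of words at $\omega$-distance less than $\alpha n$ from a given word is at most
\[
z^{-\alpha n}\Big[(1+tz)\frac{1+z}{1-z}\Big]^n\le e^{n\xi}.
\]
By maximality, these neighborhoods of the points of $\cS$ cover $\cA^n$. They also have bounded Euclidean diameter. So $\cS$ has NLD at least $\log(t/\Pi)-\xi$. By Lemma~\ref{lem:alphabet} and \eqref{eqn:capacity}, for large $w$,
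\[
\log\frac t\Pi=-\log|\cI|+\log\Big(1-\frac1{2B}\Big)+o(1)\ge\delta^*-\frac2B .
\]
By \eqref{eqn:B}, the NLD of $\cS$ is at least $\delta^*-1/a$.

By \eqref{eqn:letter}, the sets $s+\cI^n$, $s\in\cS$, are at squared distance at least $\alpha nw^2/2$ from each other. Decode to the nearest such set. An error then requires the Gaussian part $\bN$ of the noise to satisfy $\|\bN\|^2\ge\alpha nw^2/8$. We have $\EE\,e^{\|\bN\|^2/(4\sigma^2)}=2^{n/2}$ and $\alpha w^2/\sigma^2=\sqrt BE_0$. Markov's inequality therefore gives, for every $s\in\cS$ and large $w$,
\[
P_e(s)\le2^{n/2}e^{-n\sqrt BE_0/32}\le e^{-n\sqrt BE_0/64}\le e^{-anE_0}.\qedhere
\]
\end{proof}

\section{Summary}\label{sec:summary}

We have shown that restricting infinite constellations to lattices can strictly increase the optimal error probability. In white Gaussian noise this happens in dimensions 7 and 9 at all sufficiently high VNR, by a constant factor, even for the maximal error probability. With suitable rare Gaussian impulses it happens in dimension 3, for the average error probability. With a suitable memoryless interference, the loss in both error exponent and density can be made arbitrarily large.

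Three questions about purely Gaussian noise are not settled here.
\begin{itemize}
\item We have no explicit VNR threshold in Theorem~\ref{thm:main}. By Theorem~\ref{thm:restack}, lattices are suboptimal in dimension 7 at every VNR at which $E_7$ is the best lattice.
\item We do not know whether Theorem~\ref{thm:three} has a counterpart without impulses at some moderate VNR. Step 4 of its proof would apply at any VNR where two optimal lattices have different derivatives in the density.
\item We prove nothing about a gap between lattices and general IC's in Gaussian noise as $n\to\infty$.
\end{itemize}

\appendices

\section{The Second Moment Near the FCC Lattice}\label{app:cubic}

\begin{proof}[Proof of Lemma~\ref{lem:cubic}]
Every three-dimensional lattice $L$ has an obtuse superbase \cite{CS92}. This is a set of generators $v_0,\dots,v_3$ with sum zero and with $\rho_{ij}\triangleq-\langle v_i,v_j\rangle\ge0$ for $i\ne j$. Each $v_i$ is a shortest vector in its class modulo $2L$. In this appendix only, write
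\[
x=\rho_{01},\quad y=\rho_{23},\quad a=\rho_{02},\quad b=\rho_{13},\quad c=\rho_{03},\quad d=\rho_{12},
\]
and $E=ab(c+d)+cd(a+b)$. Barnes and Sloane \cite{BS} showed that the normalized second moment of $L$ is
\begin{equation}\label{eqn:BS}
G=\frac{DS_1+2S_2+S_3}{36D^{4/3}},
\end{equation}
where
\begin{align*}
D&=E+x(ac+bd)+y(ad+bc)+(x+y)(ab+cd)+xy(a+b+c+d),\\
S_1&=x+y+a+b+c+d,\\
S_2&=abcd+xy(ab+cd),\\
S_3&=(x+y)E+xy(a+b)(c+d).
\end{align*}
Here $D$ is the Gram determinant. The quantity $G$ is scale invariant, and equals $J(L)/3$ when $L$ has density 1.

We first locate the parameters of lattices near $\Lambda$. Scale the FCC lattice to minimum 2, so that it is integral with $D=4$. The parameters of any of its obtuse superbases are the edge multiplicities of a multigraph on four vertices. This multigraph has $D=4$ spanning trees. Each of its cuts has at least two edges, since the size of a cut is the squared length of a nonzero lattice vector.

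The edge-minimal multigraphs with this cut property are the 4-cycle, a triangle with a doubled pendant edge, and the doubled trees. They have 4, 6 and 8 spanning trees, and adding an edge increases the count. So, after relabeling,
\begin{equation}\label{eqn:FCC}
x=y=0,\qquad a=b=c=d=1 .
\end{equation}

The vectors of an obtuse superbase have length at most twice the covering radius. For bounded $T$, an obtuse superbase of $\Lambda[T]$ is thus the image of one of finitely many superbases of $\Lambda$. If $T$ is small enough, that superbase must itself be obtuse. Hence, after relabeling and rescaling, the parameters of $\Lambda[T]$ are within $O(\|T\|)$ of \eqref{eqn:FCC}, and we may assume that $a+b+c+d=4$.

Put $s=x+y$ and $\nu=(a-1)^2+(b-1)^2+(c-1)^2+(d-1)^2$. Each of $ab+cd$, $ac+bd$ and $ad+bc$ is $2+O(\|T\|^2)$. Up to errors of order $\|T\|^3$ we have $E=4-\nu$ and $abcd=1-\nu/2$, and therefore
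\[
D=4+4s+4xy-\nu,\quad S_1=4+s,\quad S_2=1+2xy-\tfrac\nu2,\quad S_3=4s+4xy .
\]
To the same accuracy,
\begin{align*}
DS_1+2S_2+S_3&=18+24s+4s^2+24xy-5\nu,\\
18(D/4)^{4/3}&=18+24s+4s^2+24xy-6\nu .
\end{align*}
By \eqref{eqn:BS}, the ratio of the left sides is $J(\Lambda[T])/J(\Lambda)$. It equals $1+\nu/18+O(\|T\|^3)$. Since $\nu\ge0$, the first inequality of the lemma follows.

For the second inequality, take the superbase
\[
(u,u,1),\quad(-u,-u,1),\quad(u,-u,-1),\quad(-u,u,-1),\qquad 2u^2=1+x,\ x\ge0 .
\]
It has $y=x$ and $a=b=c=d=1$. With $\Lambda$ oriented as in the case $x=0$, it generates a lattice similar to $\Lambda[\log(1+x)T_0]$, where $T_0=\diag(\frac13,\frac13,-\frac23)$. Now $D=4(1+x)^2$, and \eqref{eqn:BS} gives
\[
\frac{J(\Lambda[\log(1+x)T_0])}{J(\Lambda)}=\frac{18+48x+40x^2+8x^3}{18(1+x)^{8/3}}=1-\frac4{81}x^3+O(x^4).\qedhere
\]
\end{proof}

\section{Construction of the Interference Alphabet}\label{app:alphabet}

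\begin{proof}[Proof of Lemma~\ref{lem:alphabet}]
Let $g=t\ell r_t$ and $M=g^5$. Then $g$ is of order $w$. Since $g>\max\cD+w$, no number of absolute value at least $g$ is protected. Let $\cI$ be the union of
\begin{align*}
\cI_0&=\{u\in\Z:0\le u\le M,\ (u\bmod t\ell)\le\ell-w\},\\
\cI_1&=\{-j(g+1):1\le j\le g\},
\end{align*}
and the pairs $\{-3g^2k,\ -3g^2k-k\}$, one for each unprotected integer $k$ with $1\le k<g(g+1)$.

1) The difference of two elements of $\cI_0$ is congruent modulo $t\ell$ to a number in $[-(\ell-w),\ell-w]$. Since $r_j\equiv j\pmod t$, every element of $\cD$ is congruent to one of $\ell,2\ell,\dots,(t-1)\ell$. Such a difference is therefore unprotected. The difference within a pair is unprotected by construction. Any other two distinct elements of $\cI$ are at least $g$ apart.

2) By symmetry it suffices to consider positive $k$. The pairs account for all unprotected $k<g(g+1)$. If $g(g+1)\le k\le M$, choose $j\in\{1,\dots,g\}$ with $j\equiv k\pmod g$. Then $k-j(g+1)$ is a multiple of $g$ in $[0,M]$, so it lies in $\cI_0$. Thus $k\in\cI_0-\cI_1$.

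3) For large $w$ we have $\{0,M\}\subset\cI\subset[-4g^4,M]$, which gives the diameter. Moreover,
\[
|\cI_0|=\frac M{t\ell}(\ell-w+1)+1=\frac Mt\Big(1-\frac1{2B}+o(1)\Big),
\]
and $\cI$ has only $O(g^2)$ further elements.
\end{proof}

\end{document}
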